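# Cautious Bayesian MPC: Sharp Bounds on the Total Number of Unsafe Learning Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cautious Bayesian MPC algorithm of Wabersich and Zeilinger runs a soft-constrained model predictive controller (MPC) whose model is drawn from the posterior before each episode. Their analysis allows $\tilde O(\sqrt N)$ of the first $N$ episodes to be unsafe. We show that, for a totally bounded model class, the unmodified algorithm has only finitely many unsafe episodes once the controller has a robustness margin $\gamma>0$ on its own model. Suppose further that the dynamics are affine in $p$ parameters and that the noise density behaves like the distance to the boundary of its convex support, raised to the power $\kappa-1$. Then the expected total is $O(p^{1+\kappa/2}\log(1/\gamma))$ for every bounded prior, and this order is attained. For $\kappa<2$, no learning algorithm does better in the worst case. For uniform noise, the minimax number of unsafe episodes is therefore $\Theta(p^{3/2}\log(1/\gamma))$. A bound in terms of the eluder dimension covers nonlinear parametrizations.

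## I. INTRODUCTION

A controller that learns from repeated experiments may violate constraints while its model is still poor. If no safe policy is known beforehand, some violations are unavoidable, and one would like to know how many. Wabersich and Zeilinger [1] study this question for posterior sampling [2] with an MPC policy. A large constraint penalty makes each unsafe episode cost a fixed amount of regret, so their regret bound yields $\tilde O(\sqrt N)$ unsafe episodes [1, Theorem III.4]. This leaves open whether violations ever stop.

Stronger guarantees are known in other settings. For tabular constrained Markov decision processes, pessimistic algorithms achieve bounded cumulative violation [3], [4]. The violation there is a signed sum of expected costs, in which safe episodes offset unsafe ones. Methods for continuous systems keep every episode safe if a safe prior policy is available [5], [6]. First-order regret bounds for optimistic algorithms [7] give polylogarithmic growth in $N$ when the optimal cost vanishes.

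The closest work is by Ho, Le, Doyle and Yue [8], who combine a robust controller with models that are consistent with the data. Their mistake bounds are finite, even under adversarial noise. They are either proportional to the inverse margin, for a specially designed model selection rule, or given by a packing number, which is exponential in the dimension. Noise with mass near the boundary of its support is a classical assumption in set-membership estimation [9], and has recently been used for linear contextual bandits without persistent excitation [10].

*Contributions.* Section III first adapts the consistency argument of [8] to show that Cautious Bayesian MPC has finitely many unsafe episodes. The main result, in Section III-A, is a bound that is independent of $N$, polynomial in the dimension and logarithmic in the inverse margin. It needs no excitation and no safe prior policy, and it holds for every rule that selects consistent models. Section III-B treats nonlinear parametrizations. Section III-C proves lower bounds that match the main result up to constant factors. Section III-D improves $\tilde O(\sqrt N)$ to $O(\log N)$ under the hypotheses of [1, Theorem III.4] alone.

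### A. Preliminaries

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $|v|_H^2=v^\top Hv$ and $y_+=\max\{y,0\}$. The positive constants $c$ and $C$ may change from line to line. They depend only on the law of the process noise, including its dimension.

An episode consists of the states $x(0),\dots,x(T-1)\in\mathbb R^n$ generated by
$$x(t+1)=f(x(t),u(t);\theta)+\epsilon(t).\tag{1}$$
The initial state is random with support $\mathbb X_0$. The noise is i.i.d. with support $\mathbb W$, and is independent of $\theta$ and of the past. Inputs must lie in $\mathbb U$, and states should lie in $\mathbb X=\{x: g_x(x)\le\mathbb 1\}$. The mean reward $\ell(t,x,u;\theta)$ may be observed with noise. The parameter $\theta$ is drawn from a prior on a set $\Theta$. All maps are assumed measurable.

## II. CAUTIOUS BAYESIAN MPC

### A. Soft-constrained model predictive control

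Given a model $\vartheta$, a time $t$ and a state $x$, the controller of [1] solves
$$\begin{aligned}\max\ &\sum_{k=t}^{T-1}\ell(k,\bar x_k,\bar u_k;\vartheta)-I(\rho_k)\\ \text{s.t. }\ &\bar x_t=x,\quad \bar x_{k+1}=f(\bar x_k,\bar u_k;\vartheta),\quad \bar u_k\in\mathbb U,\\ &g_x(\bar x_k)\le(1-\delta_{k-t})\mathbb 1+\rho_k,\quad\rho_k\ge0.\end{aligned}\tag{2}$$
Here $0<\delta_0\le\delta_1\le\dots\le1$ are tightenings, and $I(\rho)=c_1^\top\rho+c_2|\rho|^2$ is the penalty. The first optimal input is denoted by $\pi_\vartheta(t,x)$. The closed-loop slack is $\rho(t)=(g_x(x(t))-(1-\delta_0)\mathbb 1)_+$.

### B. Learning problem and algorithm

Before episode $e$, the algorithm draws $\theta_e$ from the posterior given the past data $\mathbb D_e$. It then applies $\pi_{\theta_e}$ throughout the episode.

We call an episode *unsafe* if its realized trajectory leaves $\mathbb X$. We write $N_{\rm unsafe}(N)$ for the number of unsafe episodes among the first $N\le\infty$. The paper [1] instead counts episodes that are unsafe in the mean, and Section III-D relates the two notions.

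The data in [1] also include one final, unconstrained transition per episode. Such extra data do not affect our upper bounds. In our lower bounds, every observed state is subject to the constraint.

## III. ANALYSIS

The controller must at least be safe on the model for which it was designed.

**Assumption 1** (margin $\gamma\ge0$). For every $\vartheta\in\Theta$, every $x(0)\in\mathbb X_0$ and all disturbances with $\operatorname{dist}(w(t),\mathbb W)\le\gamma$, the trajectory of
$$x(t+1)=f(x(t),\pi_\vartheta(t,x(t));\vartheta)+w(t)$$
stays in $\mathbb X$ for $t\le T-1$.

Constraint tightening supplies such a margin. The safety hypothesis of [1] is that $\mathbb E\rho(t)=0$ when the model is correct. Suppose also that the closed-loop maps are $L$-Lipschitz, uniformly in $\vartheta$, and that the components of $g_x$ are $L_g$-Lipschitz. Closed-loop Lipschitz continuity is the route by which [1] verifies its regularity assumption, for both linear and nonlinear MPC. Then Assumption 1 holds with
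$$\gamma=\delta_0\Big/\Big(L_g\sum_{k=0}^{T-2}L^k\Big).\tag{3}$$
Indeed, the slack vanishes almost surely, and hence by continuity for all initial states in $\mathbb X_0$ and all disturbances in $\mathbb W$. Moving each disturbance by at most $\gamma$ moves each component of $g_x(x(t))$ by at most $\delta_0$. Like the hypothesis of [1], Assumption 1 rules out noise that is unbounded in a constrained direction.

Under Assumption 1, an unsafe trajectory is impossible for the sampled model and for all models near it. Each unsafe episode therefore removes a neighbourhood from the posterior for good. Let $\mathcal P(\alpha)$ be the largest number of models $f(\cdot;\vartheta)$ whose pairwise uniform distances on $\mathbb X\times\mathbb U$ exceed $\alpha$.

**Theorem III.1.** *If Assumption 1 holds with $\gamma>0$, then $N_{\rm unsafe}(\infty)\le\mathcal P(\gamma)-1$ almost surely.*

The proof is in Appendix A. This bound holds for any noise law, but it is typically exponential in the number of parameters. Polynomial bounds depend on how often the noise comes close to the boundary of its support.

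**Assumption 2** (boundary exponent $\kappa>0$). The set $\mathbb W$ is compact and convex with nonempty interior. On it, the noise has a density that lies between two positive multiples of $\operatorname{dist}(w,\partial\mathbb W)^{\kappa-1}$.

Uniform and truncated Gaussian noise have $\kappa=1$. This assumption is not made in [1]. Section III-C shows that some condition of this kind is necessary.

### A. Linearly parametrized transitions

Let $f(x,u;\theta)=f_0(x,u)+\Phi(x,u)\theta_F$, where $f_0$ and $\Phi$ are known and may be nonlinear. The transition parameter $\theta_F$ ranges over $\Theta_F\subset\mathbb R^p$. Set
$$R=\operatorname{diam}(\Theta_F)\sup_{\mathbb X\times\mathbb U}\|\Phi\|,\qquad M=p^{1+\kappa/2}.$$

**Theorem III.2.** *Let Assumptions 1 and 2 hold, and let $R<\infty$. For every prior and every $N$,*
$$\mathbb E N_{\rm unsafe}(N)\le CM\log\Big(2+R\min\Big\{\frac1\gamma,\Big(\frac{NT}M\Big)^{1/\kappa}\Big\}\Big).\tag{4}$$
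*In particular, if $\gamma>0$, then*
$$\mathbb E N_{\rm unsafe}(\infty)\le C\,p^{1+\kappa/2}\log(2+R/\gamma).$$

The proof is in Appendix B. The rewards, the penalty and the Lipschitz constants enter only through $\gamma$, and hence only inside the logarithm. The case $\gamma=0$ gives a bound of order $\log N$ without any continuity of the policy.

The proof encloses the consistent parameters in an ellipsoid and uses a determinant potential, as for linear bandits [11]. A union bound over a net would cost order $p$ at every error level, which is too much for the exponent $3/2$. We instead smooth the parameters with Gaussian noise, following Catoni [12], so that relative errors of size $t$ cost only about $t^{-2}$. Because the ellipsoid changes adaptively, the smoothing variables are built by perturbing the history, as in ensemble sampling [13].

### B. Extension towards nonlinear parametrizations

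The eluder dimension $\dim_E(\gamma)$ of [2], [14] is the largest length of a sequence $z_1,z_2,\dots$ in $\mathbb X\times\mathbb U$ with the following property. For some $s\ge\gamma$ and every $k$, there are two models whose difference $h$ satisfies $\sum_{i<k}|h(z_i)|^2\le s^2<|h(z_k)|^2$.

**Theorem III.3.** *Let Assumptions 1 and 2 hold with $0<\gamma\le1$, and let $d=\max\{1,\dim_E(\gamma)\}$. Then*
$$\mathbb E N_{\rm unsafe}(\infty)\le C\,d^{\max\{1,\kappa/2\}}\big(1+\log\mathcal P(c\gamma/\sqrt d)\big)\log(2/\gamma).$$

The proof is in Appendix C. As in [1], the bound involves the eluder dimension and the metric entropy. Here both are evaluated at a scale set by the margin, which does not shrink with $N$.

### C. Lower bounds on the number of unsafe learning episodes

Consider the scalar system with $T=2$, $x(0)=0$ and
$$x(1)=1-\theta^\top u(0)+\epsilon,\qquad \mathbb U=\{u\in\mathbb R^p:|u|\le1\},\qquad g_x(x)=\frac{x}{1+\gamma},\tag{5}$$
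where $0<\gamma\le1$. The noise has density $\psi(w)\propto(1-w^2)^{\kappa-1}$ on $(-1,1)$. The reward $\ell=-|u|^2$ is known. Take $\delta_0=\gamma/(1+\gamma)$, $\delta_1=1$, $c_2=0$ and any $c_1\ge4$.

For $|\vartheta|\ge1$, problem (2) returns $u(0)=\vartheta/|\vartheta|^2$, because the corresponding multiplier $2/|\vartheta|^2$ is at most $c_1/(1+\gamma)$. A correct model thus gives $x(1)=\epsilon$ and zero slack, and Assumptions 1 and 2 hold.

**Theorem III.4.** *For each $\kappa>0$ there is $\gamma_0>0$ such that the following holds for system (5), for all $p\ge2$ and $0<\gamma\le\gamma_0$.*

*(i) If $\kappa<2$ and $\theta$ is uniform on the unit sphere, then every learning algorithm satisfies, for all $N$,*
$$\mathbb E N_{\rm unsafe}(N)\ge cM\log\big(1+\min\{N/M,\,1/\gamma\}\big).$$

*(ii) For every $\kappa$, there is a prior with $|\theta|\ge1$ and $R\le2$ under which Cautious Bayesian MPC satisfies $\mathbb E N_{\rm unsafe}(\infty)\ge cM\log(1/\gamma)$.*

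The proof is in Appendix D. The spherical instance is borrowed from linear bandit theory [15].

Part (i) matches (4), combined with the trivial bound $N$, up to constants and simultaneously in $p$, $\gamma$ and $N$. For $\kappa<2$, Cautious Bayesian MPC is therefore minimax optimal in these quantities.

Part (ii) shows that Theorem III.2 is sharp for this algorithm at every $\kappa$. In particular, no fixed power of $p$ suffices for all bounded noise laws. For $\kappa\ge2$, we do not claim optimality among all algorithms.

### D. Episodes that are unsafe in the mean

The proof of [1, Theorem III.4] counts episodes in which $\mathbb E[\rho_i(t)\mid\theta,\theta_e]>\delta_0$ for some $i$ and $t$. If the slacks are at most $\bar\rho$, such an episode leaves $\{g_x\le(1-\delta_0/2)\mathbb 1\}$ with probability at least $\delta_0/(2\bar\rho)$. Our upper bounds apply to this set with half the margin (3). They therefore also bound the expected count of [1] independently of $N$.

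Without closed-loop Lipschitz continuity or Assumption 2, the tools of [2] still improve the original rate. Let $V_t^\vartheta$ be the expected penalized reward-to-go of $\pi_\vartheta$ on the model $\vartheta$.

**Proposition III.5.** *Assume the hypotheses of [1, Theorem III.4]:*

- *the noise is centred and sub-Gaussian, $|\ell|\le c_R$ and $|f|\le c_F$;*
- *the models have finite Kolmogorov and eluder dimensions on their whole domain;*
- *$\mathbb E_\epsilon|V^\vartheta_t(x+\epsilon)-V^\vartheta_t(x'+\epsilon)|\le L_V|x-x'|$;*
- *a correct model gives zero slack, and $\min_ic_{1,i}\ge(2Tc_R+c_\delta)/\delta_0$ for some $c_\delta>0$.*

*Then the expected number of the first $N$ episodes that are unsafe in the mean is $O(\log N)$, with a constant that depends on the problem data.*

The proof is in Appendix E.

## IV. EXAMPLES

### A. Large-scale linear systems

Consider a linear system with bounded constraint sets and a bounded prior that satisfies Assumption 1 with $\gamma>0$. Let the noise coordinates be independent and uniform on $[-\sigma,\sigma]$, and let each state equation have at most $k$ unknown coefficients.

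A residual at distance more than $\gamma$ from the noise cube has a coordinate at distance more than $\gamma/\sqrt n$ from $[-\sigma,\sigma]$. We may therefore apply the proof of Theorem III.2 to each equation separately, after dividing by $\sigma$. This gives
$$\mathbb E N_{\rm unsafe}(\infty)\le C\,n\,k^{3/2}\log(2+\sqrt nR/\gamma)$$
with an absolute constant.

A dense system with $m$ inputs has $k=n+m$. For such systems, the bound of [1] contains a term of order $L_V\sigma n\sqrt{n(n+m)TN}$. A network with the grid structure of the cooling example in [1] has $k=7$, so our bound is nearly linear in the number of units.

### B. Influence of the noise shape

A sum of $j$ independent uniform scalar disturbances satisfies Assumption 2 with $\kappa=j$. The dimension factor in Theorem III.2 is thus $p^{3/2}$ for uniform noise and $p^2$ for triangular noise. When extreme disturbances are rare, wrong models stay consistent with the data for longer.

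## V. CONCLUSION

With a positive margin, Cautious Bayesian MPC eventually stops violating its constraints. For linearly parametrized dynamics, the worst-case expected number of unsafe episodes has order exactly $p^{1+\kappa/2}\log(1/\gamma)$, and for $\kappa<2$ no algorithm improves on it. The algorithm is unchanged, so the regret guarantees of [1] continue to apply under their own hypotheses. The optimal order over all algorithms for $\kappa\ge2$ is left open.

## APPENDIX: PROOFS

We use two standard inequalities.

- *Donsker–Varadhan:* for probability measures $\nu$ and $\mu$, $\int F\,d\nu\le\mathrm{KL}(\nu\|\mu)+\log\int e^F d\mu$.
- *Šidák* [16]: for centred jointly Gaussian variables, $\mathbb P(|Y_i|\le r_i\ \forall i)\ge\prod_i\mathbb P(|Y_i|\le r_i)$.

Upper bounds are proved for finite $N$. They extend to $N=\infty$ by monotone convergence.

### A. Proof of Theorem III.1 and a reduction

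Number all transitions consecutively, with state–input pairs $z_i$ and noises $\epsilon_i$. Let $\mathcal F_{i-1}$ contain $\theta$ and everything generated before $\epsilon_i$. Put $h_\vartheta=f(\cdot;\theta)-f(\cdot;\vartheta)$, so that the residual of the model $\vartheta$ at step $i$ is $\epsilon_i+h_\vartheta(z_i)$. We say that step $i$ *refutes* $\vartheta$ if this residual is not in $\mathbb W$. Two facts hold almost surely.

**(F1)** No step before episode $e$ refutes $\theta_e$. Indeed, this is true of $\theta$, and $(\theta_e,\mathbb D_e)$ has the same law as $(\theta,\mathbb D_e)$.

**(F2)** An unsafe episode $e$ has a step with $z_i\in\mathbb X\times\mathbb U$ and $\operatorname{dist}(\epsilon_i+h_{\theta_e}(z_i),\mathbb W)>\gamma$. Otherwise, the trajectory up to its first exit from $\mathbb X$ would contradict Assumption 1 for $\theta_e$.

At the step given by (F2), the true parameter and all later samples have residuals in $\mathbb W$. Their models therefore differ from $f(\cdot;\theta_e)$ by more than $\gamma$ at $z_i$. Thus $\theta$ and the samples of the unsafe episodes form a $\gamma$-packing, which proves Theorem III.1. ∎

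Fix a threshold $\gamma'>0$. Call a step of episode $e$ *active* if $z_i\in\mathbb X\times\mathbb U$, $|h_{\theta_e}(z_i)|>\gamma'$, and no earlier active step of the episode has refuted $\theta_e$. Being active is $\mathcal F_{i-1}$-measurable. By (F1), the sample in use at an active step has not been refuted by any earlier active step.

Let $A(\gamma')$ count the active steps that refute the sample in use. By (F2),
$$N_{\rm unsafe}(N)\le A(\gamma)\quad\text{if }\gamma>0.\tag{6}$$

**Lemma A.1.** *Under Assumption 2, there are $a\in(0,1]$ and $b\ge1$ such that, for all $s\ge0$ and $h\in\mathbb R^n$,*
$$\mathbb P(\operatorname{dist}(\epsilon,\partial\mathbb W)\le s)\le bs^\kappa,\tag{7}$$
$$\mathbb P(\operatorname{dist}(\epsilon+h,\mathbb W)>a|h|)\ge a\min\{1,|h|\}^\kappa.\tag{8}$$

*Proof.* The set $\mathbb W$ contains a ball of some radius $r_0$. Comparing $\mathbb W$ with its dilates by $1\pm s/r_0$ about the centre of this ball shows that its inner and outer boundary layers of width $s\le1$ have volume at most $C_0s$. Summing over dyadic inner layers gives (7).

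Let $0<|h|\le1$. Every chord parallel to $h$ that meets the concentric ball of radius $r_0/2$ has length at least $r_0$. Hence $\{w\in\mathbb W:w+h\notin\mathbb W\}$ has volume at least $c_0|h|$.

Put $a'=\min\{1,c_0/(4C_0)\}$, and discard the points for which $w$ or $w+h$ is within $a'|h|$ of $\partial\mathbb W$. A volume of at least $c_0|h|/2$ remains. The remaining points satisfy $a'|h|\le\operatorname{dist}(w,\partial\mathbb W)\le|h|$, so the density there is at least $c|h|^{\kappa-1}$. This proves (8) for $|h|\le1$. It extends to all $h$ because, by convexity, $\operatorname{dist}(\epsilon+\lambda h,\mathbb W)/\lambda$ is nondecreasing in $\lambda>0$. ∎

By (7), a model error $h$ causes a refutation with probability at most $b|h|^\kappa$. If the step in (F2) has error larger than $\gamma'$, its episode contributes to $A(\gamma')$. Hence, even when $\gamma=0$,
$$\mathbb E N_{\rm unsafe}(N)\le\mathbb E A(\gamma')+bNT\gamma'^\kappa.\tag{9}$$

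### B. Proof of Theorem III.2

**Lemma B.1.** *Let Assumption 2 hold. For finitely many $i$, let $\Phi_i\in\mathbb R^{n\times p}$ and $v_i\in\mathbb R^p$ be $\mathcal F_{i-1}$-measurable, with $\|\Phi_i\|\le R$ and*
$$v_i\in K_i:=\{v:|v|\le1,\ \epsilon_j+\Phi_jv\in\mathbb W\text{ for all }j<i\}.$$
*Suppose that, for each $i$, either $\Phi_i=0$ or $|\Phi_iv_i|>\gamma'$. Then*
$$\mathbb E\,\#\{i:\epsilon_i+\Phi_iv_i\notin\mathbb W\}\le CM\log(2+R/\gamma').$$

To deduce the theorem, let $D=\operatorname{diam}\Theta_F$. At active steps take $\Phi_i=D\Phi(z_i)$ and $v_i=(\theta_F-\theta_{e,F})/D$, and at all other steps set both to zero. The lemma then bounds $\mathbb EA(\gamma')$. Now (4) follows from (6), and from (9) with $\gamma'=(M/(NT))^{1/\kappa}$.

*Proof of Lemma B.1.* The sets $K_i$ are convex, decreasing and contain $0$. A number $B\ge1$ will be chosen in Step 3.

*Step 1: Phases.* We divide time into phases. Each phase starts with a matrix $H\succ0$ such that the current set $K_i$ lies in $\{|v|_H\le1\}$. Initially, $H$ is the identity.

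Relabel the steps of a phase as $1,2,\dots$. Put $H_1=H$ and
$$\omega_i=\|\Phi_iH_i^{-1/2}\|,\quad A_i=\frac{\Phi_i}{\omega_i},\quad s_i=\min\{1,\omega_i\},\quad w_i=s_i^\kappa,\quad H_{i+1}=H_i+\frac{w_i}BA_i^\top A_i,$$
with $A_i=0$ if $\Phi_i=0$. The phase ends after the first step $k$ at which one of the following occurs:

- *failure:* $K_{k+1}\not\subset\{|v|^2_{H_{k+1}}\le2\}$;
- *success:* there is no failure, and $\sum_{i\le k}w_i\ge2pB$;
- the data end.

The next phase starts with $H_1$ after a failure, and with $H_{k+1}/2$ after a success. The index $k$ is a stopping time, and $\sum_{i\le k}w_i\le3pB$.

During a phase, $|\Phi_iv_i|\le\sqrt2\,\omega_i$. By (7), step $i$ is counted with conditional probability at most $Cw_i$. Each phase therefore contributes at most $CpB$ to the expected count.

Next we bound the number of successes. If $\Phi_i\ne0$, then $\omega_i>\gamma'/\sqrt2$, so $\operatorname{tr}H_{k+1}\le\operatorname{tr}H_1+6npR^2/\gamma'^2$. By induction, every phase starts with
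$$\operatorname{tr}H\le p\max\{1,6nR^2/\gamma'^2\}.$$
Also, $\det H_{i+1}\ge(1+w_i/B)\det H_i\ge2^{w_i/B}\det H_i$. A success thus multiplies the starting determinant by at least $4^p2^{-p}=2^p$. Since $\det H\le(\operatorname{tr}H/p)^p$, there are at most $J=\log_2\max\{1,6nR^2/\gamma'^2\}$ successes.

It remains to show that, for some $B\le Cp^{\kappa/2}$, each phase fails with conditional probability at most $1/2$. The expected number of phases is then at most $2(J+1)$, and the lemma follows. From now on, we condition on the start of a phase.

*Step 2: One error level.* Let $\mathcal K=\{v\in K_{k+1}:|v|_{H_{k+1}}^2\le2\}$. For $v\in\mathcal K$ and $i\le k$, we have $|A_iv|\le\sqrt2$. Since $s_i\le\omega_i$, convexity also gives
$$\epsilon_i+s_iA_iv\in\mathbb W.\tag{10}$$
Define
$$S(t)=\sup_{v\in\mathcal K}\sum_{i\le k}w_i\mathbf 1\{t<|A_iv|\le2t\},\qquad\chi(\lambda)=\mathbb P(|Z|>\lambda),$$
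where $Z$ is standard Gaussian in $\mathbb R^n$. We claim that, whenever $\chi(\lambda)\le1/2$,
$$\mathbb ES(t)\le C\big(\chi(\lambda)\,pB+\lambda^2t^{-2-\kappa}\big).\tag{11}$$

We may assume $t\le\sqrt2$. Put $\eta=at/(2\lambda)$. Let $\zeta_0\in\mathbb R^p$ and $\zeta_1,\zeta_2,\dots\in\mathbb R^n$ be independent standard Gaussians, independent of the data, with joint law $\mu$. Set
$$g_i=\eta H_i^{-1}\Big(H_1^{1/2}\zeta_0+\sum_{1\le j<i}\sqrt{w_j/B}\,A_j^\top\zeta_j\Big).$$
Given the data, $g_i\sim\mathcal N(0,\eta^2H_i^{-1})$.

For $v\in\mathcal K$, obtain $\mu_v$ from $\mu$ by shifting $\zeta_0$ by $H_1^{1/2}v/\eta$ and each $\zeta_j$, $1\le j\le k$, by $\sqrt{w_j/B}\,A_jv/\eta$. This shifts every $g_i$ with $i\le k$ by exactly $v$. Moreover,
$$\mathrm{KL}(\mu_v\|\mu)=|v|^2_{H_{k+1}}/(2\eta^2)\le\eta^{-2}.$$

Let $E_i$ be the event that
$$t/2\le|A_ig_i|\le3t\quad\text{and}\quad\operatorname{dist}(\epsilon_i+s_iA_ig_i,\mathbb W)>as_i|A_ig_i|,$$
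and let $P_i=\mathbb P(E_i\mid\mathcal F_{i-1},\zeta)$. For fixed $\zeta$, the vector $g_i$ is $\mathcal F_{i-1}$-measurable. So (8) gives
$$P_i\ge a(t/2)^\kappa w_i\mathbf 1\{t/2\le|A_ig_i|\le3t\}.$$
The conditional mean of $\exp(-\mathbf 1_{E_i})$ is $1-(1-e^{-1})P_i\le\exp(-P_i/2)$. By optional stopping and Fubini's theorem,
$$Y=\int\exp\Big(\sum_{i\le k}(P_i/2-\mathbf 1_{E_i})\Big)d\mu$$
satisfies $\mathbb EY\le1$. For fixed data, the Donsker–Varadhan inequality gives, for all $v\in\mathcal K$ at once,
$$\sum_{i\le k}\int(P_i/2-\mathbf 1_{E_i})\,d\mu_v\le\eta^{-2}+\log Y.\tag{12}$$

Since $\|A_iH_i^{-1/2}\|\le1$, the event $|A_i(g_i-v)|\le at/2$ has $\mu_v$-probability at least $1-\chi(\lambda)$. On this event, (10) rules out $E_i$. On the same event, $t<|A_iv|\le2t$ implies $t/2\le|A_ig_i|\le3t$. Finally, $E_i$ can occur only if the indicator $X_i=\mathbf 1\{\operatorname{dist}(\epsilon_i,\partial\mathbb W)\le3ts_i\}$, which does not depend on $\zeta$, equals one. Hence (12) yields
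$$\frac a4(t/2)^\kappa S(t)\le\chi(\lambda)\sum_{i\le k}X_i+\frac{4\lambda^2}{a^2t^2}+\log Y.$$
By (7), $\mathbb E\sum_{i\le k}X_i\le3b(3t)^\kappa pB$. By Jensen's inequality, $\mathbb E\log Y\le0$. This proves (11).

*Step 3: Summing over levels.* Suppose the phase fails. Scaling a violating point towards $0$ gives $v\in\mathcal K$ with $|v|_{H_{k+1}}^2=2$. Since $|v|_{H_1}\le1$, we get $\sum_{i\le k}w_i|A_iv|^2\ge B$.

Put $t_j=2^j/\sqrt{6p}$ for $j\ge0$. The terms with $|A_iv|\le t_0$ contribute at most $B/2$, so $\sum_j4t_j^2S(t_j)\ge B/2$. Markov's inequality and (11) give
$$\mathbb P(\text{failure})\le C\sum_{j\ge0}4^j\chi(\lambda_j)+\frac{Cp^{\kappa/2}}B\sum_{j\ge0}\lambda_j^2\,2^{-j\kappa}.$$
Take $\lambda_j^2=\Lambda(j+1)$. Since $\chi(\lambda)\le2^{n/2}e^{-\lambda^2/4}$, a large constant $\Lambda$ makes every $\chi(\lambda_j)\le1/2$ and the first term at most $1/4$. The second series converges because $\kappa>0$. Taking $B$ to be a large constant multiple of $p^{\kappa/2}$ makes the second term at most $1/4$. ∎

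### C. Proof of Theorem III.3

We bound $\mathbb EA(\gamma)$ and apply (6). Put $t=\gamma/(2\sqrt d)$ and $\alpha=at/2$. Fix a maximal $\alpha$-packing of the models, which is also an $\alpha$-cover.

For an element $\bar\vartheta$ of the cover, let $E_i$ be the event that step $i$ is active, $|h_{\bar\vartheta}(z_i)|\ge t/2$ and $\operatorname{dist}(\epsilon_i+h_{\bar\vartheta}(z_i),\mathbb W)>\alpha$. Let $P_i=\mathbb P(E_i\mid\mathcal F_{i-1})$. Then $\prod_{j\le i}(1-\mathbf 1_{E_j})e^{P_j}$ is a nonnegative supermartingale.

Let $\beta$ be the largest value of $\sum_{j\le i}P_j$ over all $\bar\vartheta$ and all $i$ such that none of $E_1,\dots,E_i$ occurs. The maximal inequality and a union bound give $\mathbb P(\beta>y)\le\mathcal P(\alpha)e^{-y}$. Hence $\mathbb E\beta\le1+\log\mathcal P(\alpha)$.

Let $\vartheta$ be the sample in use at an active step $k$, and let $\bar\vartheta$ be within $\alpha$ of it. No earlier active step has refuted $\vartheta$, so no $E_i$ with $i<k$ has occurred. If $|h_\vartheta(z_i)|>t$, then $|h_{\bar\vartheta}(z_i)|\ge|h_\vartheta(z_i)|/2$. Thus (8) gives a constant $C_1$ with
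$$\sum_{i<k\text{ active}}\min\{1,|h_\vartheta(z_i)|\}^\kappa\,\mathbf 1\{|h_\vartheta(z_i)|>t\}\le C_1\beta.\tag{13}$$

We now adapt the pigeonhole argument of [14]. For each $s=2^j\gamma\le1$ with $j\ge0$, form the class of active steps at which the current sample has error in $(s,2s]$. For the largest $s$, drop the upper limit. A step in class $s$ refutes its sample with conditional probability at most $Cs^\kappa$.

Put $\tau=(s/2)^\kappa d^{-(\kappa/2-1)_+}$. Place the steps of the class, in order, into $\lfloor C_1\beta/\tau\rfloor+1$ lists. By (13), each step can be appended to a list whose current members contribute less than $\tau$ to the sum for its sample $\vartheta$. Since $\tau<1$, none of these terms is truncated at $1$. If the list has at most $d$ members, then comparing the $\ell_2$ and $\ell_\kappa$ norms gives
$$\sum_{i\in\text{list}}|h_\vartheta(z_i)|^2\le dt^2+d^{(1-2/\kappa)_+}\tau^{2/\kappa}\le s^2<|h_\vartheta(z_k)|^2.$$
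By the definition of the eluder dimension, no list can therefore reach length $d+1$.

The class thus has at most $d(C_1\beta/\tau+1)$ steps. Its expected number of refutations is at most $Cd^{\max\{1,\kappa/2\}}(1+\mathbb E\beta)$. There are at most $\log_2(2/\gamma)$ classes. ∎

### D. Proof of Theorem III.4

In system (5), put $\Delta=1-\theta^\top u$. An episode is unsafe exactly when $\epsilon>1-(\Delta-\gamma)$. For $0\le\Delta\le2$, this has probability at least
$$c(\Delta-\gamma)_+^\kappa\ge c\Delta^\kappa-C\gamma^\kappa.\tag{14}$$
Both parts of the theorem rest on the following recursion.

**Lemma D.1.** *Let $1\le N'\le M\gamma^{-\kappa/2}$. For numbers $m_e\ge0$, put $S_e=\sum_{i=1}^em_i$ and $U_e=M+S_e+\sqrt{Me}$. Suppose that*
$$m_{e+1}\ge cM/U_e\quad\text{for }0\le e<N'.\tag{15}$$
*Suppose also that the $e$-th of $N'$ episodes is unsafe with probability at least $cm_e^2-C\gamma^\kappa$. If $\gamma\le\gamma_0$, then the expected number of unsafe episodes is at least $cM\log(1+N'/M)$.*

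*Proof.* Since $U_e$ is increasing, $S_e\ge ceM/U_e$. Hence $\sqrt{Me}\le\sqrt{S_eU_e/c}\le U_e/2+CS_e$, and so $U_e\le C(M+S_e)$. It follows that $m_{e+1}\ge cM/(M+S_e)$. This has two consequences:
$$m_{e+1}^2\ge cM\log\frac{M+S_{e+1}}{M+S_e},\qquad(M+S_{e+1})^2-(M+S_e)^2\ge cM.$$
Summing both gives
$$\sum_{e\le N'}m_e^2\ge cM\log(1+S_{N'}/M)\ge cM\log(1+N'/M).$$
Finally, $y\le(1+y)\log(1+y)$ for $y=N'/M$, so $N'\gamma^\kappa\le2\gamma^{\kappa/2}M\log(1+N'/M)$. This term is absorbed when $\gamma_0$ is small. ∎

Below, we write $\xi_i=1-|\epsilon_i|$. For a given $e$, we define $r\le1$ by $r^\kappa=M/U_e$. Then
$$p^{-\kappa/2}r^\kappa(S_e+er^\kappa)\le2p,\tag{16}$$
and (15) reads $m_{e+1}\ge cr^\kappa$.

**Part (i).** Let $u_e$ be the input of the $e$-th episode, and put $m_e=\mathbb E|u_e-\theta|^\kappa$. Since $\Delta\ge|u_e-\theta|^2/2$, (14) and Jensen's inequality give the probability bound required by Lemma D.1. Taking $N'=\min\{N,\lfloor M\gamma^{-\kappa/2}\rfloor\}$, it remains to prove (15). We do so by comparing the data with a mixture law, in the manner of [17].

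Let $\nu$ be the uniform law on the sphere. We use the standard cap estimates: a cap of chordal radius $r\le1$ has measure at least $(cr)^{p-1}$, and any ball of radius $s$ has measure at most $(Cs)^{p-1}$.

Let $\mathsf P_\vartheta$ be the law of the first $e$ episodes and of $u_{e+1}$ under a parameter $\vartheta\in\mathbb R^p$. The algorithm is extended arbitrarily to data that are impossible under the prior. For a unit vector $y$, set
$$\Sigma_y=p^{-1}\big(r^2(\mathrm{Id}-yy^\top)+r^4yy^\top\big).$$
Let $\mathsf Q$ be the mixture of $\mathsf P_\vartheta$ over $y\sim\nu$ and $\vartheta\sim\mathcal N(y,\Sigma_y)$. Let $\mathcal I$ be the relative entropy of the joint law of $\theta$ and the data with respect to $\nu\otimes\mathsf Q$.

*Upper bound on $\mathcal I$.* The likelihood ratio of $\theta+v$ to $\theta$ is
$$\mathcal L(v)=\prod_{i\le e}\psi(\epsilon_i+u_i^\top v)/\psi(\epsilon_i).$$
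For $|h|<1-|w|$,
$$\frac{\psi(w+h)\psi(w-h)}{\psi(w)^2}=\Big[\Big(1-\frac{h^2}{(1-w)^2}\Big)\Big(1-\frac{h^2}{(1+w)^2}\Big)\Big]^{\kappa-1}.$$
Since $\kappa-1\le1$, it follows that $\sqrt{\mathcal L(v)\mathcal L(-v)}\ge\prod_i(1-(u_i^\top v)^2/\xi_i^2)_+$.

Suppose $|y-\theta|\le r$. Then $|y^\top(\theta-y)|\le r^2/2$, so $|\theta-y|^2_{\Sigma_y^{-1}}\le2p$. Under $v\sim\mathcal N(0,\Sigma_y)$, the standard deviation of $u_i^\top v$ is at most
$$b_i=p^{-1/2}r(|u_i-\theta|+2r).$$
Recentre the Gaussian at $\theta$, pair $v$ with $-v$, and apply the inequality of arithmetic and geometric means. This gives
$$\mathbb E_{\vartheta\sim\mathcal N(y,\Sigma_y)}\mathcal L(\vartheta-\theta)\ge\exp(-p)\,\mathbb E_v\sqrt{\mathcal L(v)\mathcal L(-v)}\ge\exp(-p)\prod_i\mathbb E_Z\Big(1-\frac{b_i^2Z^2}{\xi_i^2}\Big)_+,$$
where $Z$ is standard normal. The last step is Šidák's inequality, which applies because each factor is a mixture of indicators of symmetric intervals.

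We have $\mathbb E(1-s^2Z^2)_+\ge1-s^2$ for all $s$, and $\mathbb E(1-s^2Z^2)_+\ge c/s$ for $s\ge1/2$. Hence $-\log\mathbb E(1-s^2Z^2)_+\le C\log(1+s^2)$. The variable $\xi_i$ is independent of $b_i$, so (7) and $\kappa<2$ give
$$\mathbb E\big[\log(1+b_i^2/\xi_i^2)\mid b_i\big]\le C\int_0^\infty\frac{b_i^2s^{\kappa-1}}{s^2+b_i^2}\,ds\le Cb_i^\kappa.$$
Restricting the mixture to $|y-\theta|\le r$ and using (16), we obtain
$$\mathcal I\le(p-1)\log\frac1{cr}+p+C\sum_{i\le e}\mathbb Eb_i^\kappa\le(p-1)\log\frac1r+Cp.$$

*Lower bound on $\mathcal I$.* Put $k=(p-1)/\kappa$. For every $u$ and $\lambda>0$, the cap estimate gives
$$\int\exp(-\lambda|u-\theta|^\kappa)\,d\nu(\theta)\le C^{p-1}\Gamma(k+1)\lambda^{-k}.$$
By the Donsker–Varadhan inequality,
$$\mathcal I\ge-\lambda m_{e+1}+k\log\lambda-\log\Gamma(k+1)-Cp.$$
Optimizing over $\lambda$ and using Stirling's formula gives $\mathcal I\ge k\log(1/m_{e+1})-Cp$.

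Since $p\ge2$, the two bounds on $\mathcal I$ imply $m_{e+1}\ge cr^\kappa$.

**Part (ii).** Let $\theta=(v,1)$ with $v\in\mathbb R^{p-1}$. The prior sets $v=0$ with probability $1/2$. Otherwise, $v$ has density proportional to $|v|^q$ on the unit ball, where $q$ is chosen below. We condition on the true value being $v=0$, which costs a factor $1/2$.

An episode that samples $v=0$ leaves the posterior unchanged. A neighbourhood of $0$ always remains consistent with the data, so there are infinitely many nonzero samples $v_1,v_2,\dots$. We consider only these episodes. Their noises are again i.i.d.

Put $a_i=v_i/(1+|v_i|^2)$. Given the past, $v_{e+1}$ has density proportional to $|v|^q\mathcal L(v)$ on the unit ball, where now
$$\mathcal L(v)=\prod_{i\le e}\psi(\epsilon_i+a_i^\top v)/\psi(\epsilon_i).$$
In the $e$-th such episode, $\Delta=|v_e|^2/(1+|v_e|^2)\ge|v_e|^2/2$. By (14) and Lemma D.1, it suffices to prove (15) for $m_e=\mathbb E|v_e|^\kappa$ and $N'=\lfloor M\gamma^{-\kappa/2}\rfloor$.

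Let $\mathcal H=\{v:|a_i^\top v|\le\xi_i/2\text{ for all }i\le e\}$ and $G=\mathcal N(0,r^2\mathrm{Id}/(p-1))$. The function $\varphi(s)=-\log\mathbb P(|Z|\le s/2)$ is decreasing, and $\int_0^\infty s^{\kappa-1}\varphi(s)\,ds<\infty$. So (7) gives $\mathbb E\varphi(\xi_i/s)\le Cs^\kappa$ for all $s>0$. By Šidák's inequality and (16),
$$\mathbb E[-\log G(\mathcal H)]\le Cp^{-\kappa/2}r^\kappa S_e\le Cp.$$
Thus $G(\mathcal H)\ge\exp(-4Cp)$ with probability at least $3/4$. On the other hand, $G(|v|\le c_0r)\le(2c_0)^{p-1}$, which is smaller for a suitable constant $c_0\le1/2$. With probability at least $3/4$, the convex set $\mathcal H$ therefore contains a point $v^\circ$ of norm $c_0r$.

Consider the ball about $v^\circ$ of radius $r'=\frac14\min\{c_0r,\xi_1,\dots,\xi_e\}$. Its points satisfy $3c_0r/4\le|v|\le1$ and $|a_i^\top v|\le3\xi_i/4$, so each factor of $\mathcal L(v)$ is at least $c$ there. Whenever $v^\circ$ exists, it follows that
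$$\mathbb P(|v_{e+1}|\le c_0r/2\mid\text{past})\le\Big(\frac23\Big)^q\cdot\frac{\int_{|v|\le1}\mathcal L(v)\,dv}{c^{\,e}\operatorname{vol}\{|v|\le r'\}}.$$
The last fraction is bounded in probability, uniformly in $q$ and $e<N'$. Indeed, $\mathbb E\mathcal L(v)\le1$ for each $v$, the law of the $\xi_i$ does not depend on $q$, and $r^\kappa\ge M/(M+N'+\sqrt{MN'})$.

For large $q$, we conclude that $\mathbb P(|v_{e+1}|>c_0r/2)\ge1/2$ for all $e<N'$. This gives $m_{e+1}\ge cr^\kappa$. ∎

### E. Proof of Proposition III.5

Condition on $\theta$ and $\theta_e$, and telescope the Bellman equation for $V^{\theta_e}$ along the true trajectory. A correct model incurs no penalty, so $\mathbb EV_0^{\theta_e}(x(0))\ge-Tc_R$. Therefore
$$\mathbb E\sum_tI(\rho(t))\le2Tc_R+L_V\,\mathbb E\sum_t|h_{\theta_e}(x(t),u(t))|.$$
If the episode is unsafe in the mean, the left side is at least $2Tc_R+c_\delta$. Put $s=c_\delta/(2TL_V)$. Since $|h_{\theta_e}|\le2c_F$, such an episode contains a step with model error above $s$ with conditional probability at least $s/(2c_F)$.

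We now apply [2, Proposition 5 and Lemma 1] with confidence parameter $1/N$ and covering radius $1/(NT)$. They provide sets of models $\mathcal C_e$, determined by $\mathbb D_e$, with two properties:

- with probability at least $1-2/N$, all of them contain the true model;
- in the first $N$ episodes, there are at most $(4\beta/s^2+T)\dim_E(s)$ steps at which two members of the current set differ by more than $s$.

Here $\dim_E$ is taken over the whole domain, and $\beta=O(\log N)$ because the Kolmogorov dimension is finite.

Since $(\theta_e,\mathbb D_e)$ and $(\theta,\mathbb D_e)$ have the same law, the sampled model also lies in $\mathcal C_e$ with probability at least $1-2/N$. The expected number of episodes that are unsafe in the mean is thus at most
$$\frac{2c_F}s\Big(\big(4\beta/s^2+T\big)\dim_E(s)+4\Big)=O(\log N).\qquad∎$$
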